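\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cO{{\mathcal O}}
\def\idty{{\operatorname{Id}}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notations}{Notation}
\newtheorem{assumption}[theorem]{Assumptions}

\begin{document}

\title{A short proof of the constant-input synthesis for recurrent neural networks, with its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamekue, Chen, and Ching gave a closed formula for a constant input that steers a Hopfield-type network toward a target in a short time $T$, with errors stated as $\cO(T^2)$. We derive their synthesis from Gronwall's inequality and the linear variation of constants formula, without repeated integration by parts or spatial derivatives of the flow. The hypotheses are theirs: a drift with bounded first and second derivatives, an arbitrary input matrix, and a spectral condition. For small $T$ we obtain explicit bounds, valid for all initial states, targets, and constant inputs. The remainder in the exact steering condition is $\cO(T^2)$ for bounded inputs, the setting in which the original estimates are derived. The endpoint error is $\cO(T^2)$ on a larger range, namely for targets within $\cO(\sqrt T)$ of the uncontrolled final state. A scalar network shows that neither range can be enlarged in general. In particular, the $\cO(T^2)$ claims are false if they are read with an arbitrary fixed target as $T\to0$. For fixed targets, we determine exactly when the endpoint estimate holds.
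\end{abstract}

\begin{IEEEkeywords}
Constant Inputs, Control Synthesis, Error Bounds, Nonlinear Control, Recurrent Neural Networks.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} transcranial direct current stimulation, a fixed current is applied to the scalp for a limited time. Choosing that current so that brain activity ends near a prescribed pattern is a steering problem with constant inputs. A common model of the activity, which can be fitted to imaging data~\cite{singh}, is the Hopfield-type network~\cite{hopfield}
\begin{equation}\label{eq:network}
\dot x_i=-\alpha_ix_i+\sum_{j=1}^dW_{ij}f_j(x_j)+(Bu)_i,\quad 1\le i\le d.
\end{equation}
Here $\alpha_i>0$ are decay rates, $W$ is the connectivity matrix, $f_j$ are activation functions, $B$ is a real $d\times k$ matrix, and $u\in\R^k$ is constant.

Tamekue, Chen, and Ching~\cite{TCC} studied the transfer of \eqref{eq:network} from $x^0$ to $x^1$ in time $T$. Let $U$ be the Jacobian of the drift at the final state of the uncontrolled network, and let $\delta$ be the displacement from that state to $x^1$. Their main result \cite[Theorem~III.10]{TCC} makes two assertions, under a spectral condition on $U$. First, the target is reached exactly when
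\begin{equation}\label{eq:claim}
Bu=\left[e^{TU}-\idty\right]^{-1}U\delta+\cO(T^2).
\end{equation}
Second, an input obtained by dropping the remainder misses the target by $\cO(T^2)$.

The proof in~\cite{TCC} starts from a nonlinear representation of the solution, expands it by infinitely many integrations by parts, and deduces an implicit equation for $u$. It then extracts \eqref{eq:claim} using bounds on the first two differentials of the flow, a commutation identity between them, and a second infinite sequence of integrations by parts. We know of no other proof. The later papers \cite{TC,TYC,YTCC} develop the same representation for time-varying inputs. Padmanabhan and Ornik~\cite{PO} use Gronwall's inequality to bound, to first order in $T$, the error of a different constant input that ignores the drift.

The present paper takes a more direct route. We subtract the uncontrolled trajectory from the controlled one and regard the difference as a solution of the linear system with constant matrix $U$, forced by $Bu$ and by a defect. The first forcing term gives the formula in \eqref{eq:claim}, and one estimate of the second gives both error bounds. Freezing a Jacobian and estimating the defect in this way is a standard idea from exponential integrators; see Pope~\cite{pope} and Hochbruck, Ostermann, and Schweitzer~\cite{HOS}. Our contribution is to show that it replaces the whole chain above, and to determine where the $\cO(T^2)$ rates hold.

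The last point is needed because \cite[Theorem~III.10]{TCC} does not say what is held fixed as $T\to0$. Its proof gives constants that depend on $|Bu|$. With that meaning we prove the theorem in full, and the endpoint error improves to $\cO(T^3)$. If instead $x^0\ne x^1$ are held fixed, the input is of order $1/T$, and \emph{both assertions are false in general}. Our bounds cover this case too, with the correct order in $T$.

Section~\ref{s:representation} and Section~\ref{s:synthesis}, up to the end of the proof of Theorem~\ref{thm:main}, contain the complete argument. The rest of Section~\ref{s:synthesis} treats the companion syntheses of~\cite{TCC}. Section~\ref{s:comments} discusses the error terms and fixed targets, Section~\ref{s:example} gives the counterexample, and Section~\ref{s:conclusion} concludes. The Appendix proves the implicit equation of~\cite{TCC}, which the main argument does not use.

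\begin{notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced operator norm, and $\sigma(M)$ for the spectrum of a matrix $M$. Gronwall's inequality is used in the following form: if $z$ is $C^1$ and $|\dot z|\le\Lambda|z|+c$ on $[0,T]$ with constants $\Lambda,c\ge0$, then $|z(t)|\le(|z(0)|+ct)e^{\Lambda t}$.
\end{notations}

\section{Representation of solutions}\label{s:representation}

With $N(x)=-\diag(\alpha_i)x+W(f_j(x_j))_{j}$, the network reads
\begin{equation}\label{eq:system}
\dot x=N(x)+Bu,\qquad x(0)=x^0.
\end{equation}
Only the following properties of the drift matter.

\begin{assumption}\label{ass}
Throughout, $N\in C^2(\R^d;\R^d)$, and there are constants $\Lambda,\Lambda_1\ge0$ such that, for all $a,b\in\R^d$,
\[
\|DN(a)\|\le\Lambda,\qquad\|DN(a)-DN(b)\|\le\Lambda_1|a-b|.
\]
\end{assumption}

In~\cite{TCC}, each $f_j$ is $C^2$, with $|f_j'|\le1$ and $f_j''$ bounded. Since $DN(x)=-\diag(\alpha_i)+W\diag(f_j'(x_j))$, Assumptions~\ref{ass} then hold with $\Lambda=\max_i\alpha_i+\|W\|$ and $\Lambda_1=\|W\|\max_j\|f_j''\|_\infty$.

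As $N$ is globally Lipschitz, solutions exist for all time and are unique. Let $\phi_t$ be the flow of $N$. For $v\in\R^d$, let $x_v$ be the solution of \eqref{eq:system} with $v$ in place of $Bu$. Set
\[
U=DN(\phi_T(x^0)),\quad G=\int_0^Te^{sU}\,ds,\quad m=|N(x^0)|.
\]

\begin{proposition}\label{pro:rep}
For all $T>0$ and $x^0,v\in\R^d$,
\begin{equation}\label{eq:rep}
x_v(T)=\phi_T(x^0)+Gv+R(v),
\end{equation}
where
\begin{equation}\label{eq:R}
|R(v)|\le\tfrac16\Lambda_1e^{2\Lambda T}\,T^3\,|v|\,(|v|+m).
\end{equation}
\end{proposition}

\begin{proof}
Put $y(t)=\phi_t(x^0)$ and $z=x_v-y$. Then $z(0)=0$, $|\dot z|\le\Lambda|z|+|v|$, and $\ddot y=DN(y)\dot y$. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
|z(t)|\le te^{\Lambda t}|v|,\qquad|\dot y(t)|\le e^{\Lambda t}m.
\end{equation}
Next, $\dot z=N(y+z)-N(y)+v=Uz+v+r$, where
\[
r(t)=\int_0^1\big[DN(y(t)+\theta z(t))-DN(y(T))\big]z(t)\,d\theta.
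\]
Variation of constants gives \eqref{eq:rep} with
\[
R(v)=\int_0^Te^{(T-t)U}r(t)\,dt.
\]
By the Lipschitz bound on $DN$ and \eqref{eq:gronwall}, for $t\in[0,T]$,
\begin{align*}
|r(t)|&\le\Lambda_1\big(|y(t)-y(T)|+\tfrac12|z(t)|\big)|z(t)|\\
&\le\Lambda_1e^{\Lambda(T+t)}\big((T-t)m+\tfrac12t|v|\big)\,t|v|.
\end{align*}
Now \eqref{eq:R} follows, because $\|e^{(T-t)U}\|\le e^{\Lambda(T-t)}$ and both $t(T-t)$ and $t^2/2$ have integral $T^3/6$ over $[0,T]$.
\end{proof}

\section{Controllability with constant and step inputs}\label{s:synthesis}

Given a target $x^1\in\R^d$, write $\delta=x^1-\phi_T(x^0)$. The spectral condition of~\cite{TCC} is
\begin{equation}\label{eq:spectral}
2\pi i\ell/T\notin\sigma(U)\qquad\text{for all }\ell\in\Z.
\end{equation}
It says that $UG=e^{TU}-\idty$ is invertible. Hence, under \eqref{eq:spectral}, $G$ is invertible and
\begin{equation}\label{eq:Ginv}
G^{-1}=\left[e^{TU}-\idty\right]^{-1}U.
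\end{equation}

\subsection{Linear activation functions}

If $N$ is linear, we may take $\Lambda_1=0$, so $R=0$. For every horizon satisfying \eqref{eq:spectral}, the target is then reached exactly when $Bu=G^{-1}\delta$. This is \cite[Proposition~III.2]{TCC}. The nonlinear case differs only by the term $R$.

\subsection{Nonlinear activation functions}

\subsubsection{Forward synthesis}
The main result is the following quantitative form of \cite[Theorem~III.10]{TCC}.

\begin{theorem}\label{thm:main}
Let $T>0$ and $x^0,x^1\in\R^d$, and assume \eqref{eq:spectral}. Put $\rho(v)=-G^{-1}R(v)$.
\begin{enumerate}
\item[(a)] A constant input $u\in\R^k$ steers \eqref{eq:system} to $x(T)=x^1$ if and only if
\begin{equation}\label{eq:exact}
Bu=\left[e^{TU}-\idty\right]^{-1}U\delta+\rho(Bu).
\end{equation}
If $\Lambda T\le1/2$, then for every $v\in\R^d$,
\begin{equation}\label{eq:rho}
|\rho(v)|\le\Lambda_1|v|\,(|v|+m)\,T^2.
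\end{equation}
\item[(b)] If $\Lambda T\le1/2$ and $\tilde u\in\R^k$ satisfies
\begin{equation}\label{eq:synthesis}
B\tilde u=\left[e^{TU}-\idty\right]^{-1}U\delta,
\end{equation}
then the corresponding solution $\tilde x$ obeys
\begin{equation}\label{eq:error}
|\tilde x(T)-x^1|\le\Lambda_1T\,|\delta|\,(2|\delta|+Tm).
\end{equation}
\end{enumerate}
In particular, as $T\to0$ with $x^0$ fixed, the remainder in \eqref{eq:exact} is $\cO(T^2)$ uniformly over bounded inputs. The endpoint error is $\cO(T^2)$ if $\delta=\cO(\sqrt T)$, and $\cO(T^3)$ if $\delta=\cO(T)$, which is the case when $\tilde u$ is bounded.
\end{theorem}

\begin{proof}
By \eqref{eq:rep},
\begin{equation}\label{eq:miss}
x(T)-x^1=GBu-\delta+R(Bu).
\end{equation}
Multiplying by $G^{-1}$ and using \eqref{eq:Ginv} proves the equivalence.

Let $\Lambda T\le1/2$. For $s\in[0,T]$ we have $\|e^{sU}-\idty\|\le e^{\Lambda s}-1\le2\Lambda s$. Thus $\|G-T\idty\|\le\Lambda T^2\le T/2$, and so $\|G^{-1}\|\le2/T$. Since $e^{2\Lambda T}<3$, \eqref{eq:R} gives \eqref{eq:rho}. For $u=\tilde u$, the right side of \eqref{eq:miss} equals $R(G^{-1}\delta)$. As $|G^{-1}\delta|\le2|\delta|/T$, \eqref{eq:R} gives \eqref{eq:error}.
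\end{proof}

As in~\cite{TCC}, the remainder in \eqref{eq:exact} depends on $u$. For small $T$ this dependence can be removed.

\begin{corollary}\label{cor:exact}
Assume \eqref{eq:spectral} and $\Lambda T\le1/2$. There is exactly one $v_*\in\R^d$ with $x_{v_*}(T)=x^1$. Thus $u$ reaches the target if and only if $Bu=v_*$. Moreover,
\[
|v_*-G^{-1}\delta|\le2\Lambda_1|\delta|\,(2|\delta|+Tm),
\]
which is $\cO(T^2)$ when $x^0$ is fixed and $\delta=\cO(T)$.
\end{corollary}

\begin{proof}
Gronwall's inequality gives $|x_v(t)-x_w(t)|\le2t|v-w|$ on $[0,T]$. Hence the map
\begin{align*}
S(v)&=v+\frac{x^1-x_v(T)}{T}\\
&=\frac{x^1-x^0}{T}-\frac1T\int_0^TN(x_v(t))\,dt
\end{align*}
has Lipschitz constant at most $\Lambda T\le1/2$ on $\R^d$. Its unique fixed point is $v_*$, and $|v_*|\le2|S(0)|=2|\delta|/T$. By \eqref{eq:rep}, $v_*-G^{-1}\delta=\rho(v_*)$, so \eqref{eq:rho} gives the bound.
\end{proof}

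On a long horizon one can wait and then apply a short pulse, as in \cite[Theorem~III.13]{TCC}.

\begin{corollary}\label{cor:step}
Let $0<\tau\le T$ with $\Lambda\tau\le1/2$ and $2\pi i\ell/\tau\notin\sigma(U)$ for all $\ell\in\Z$. Suppose that $B\tilde u=[e^{\tau U}-\idty]^{-1}U\delta$. The input equal to $0$ on $[0,T-\tau]$ and to $\tilde u$ on $(T-\tau,T]$ gives
\[
|x(T)-x^1|\le\Lambda_1\tau\,|\delta|\,(2|\delta|+\tau e^{\Lambda T}m).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with horizon $\tau$ and initial state $\phi_{T-\tau}(x^0)$. This leaves $U$ and $\delta$ unchanged, and $|N(\phi_{T-\tau}(x^0))|\le e^{\Lambda T}m$ by \eqref{eq:gronwall}.
\end{proof}

The implicit equation \cite[Theorem~III.7]{TCC} was not needed above, but it also has a short proof, given in the Appendix. For the solution $x$ of \eqref{eq:system} and $t\in[0,T]$, define the matrices
\begin{gather*}
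Z(t)=DN(\phi_{T-t}(x(t))),\qquad Q(t)=D\phi_{T-t}(x(t)),\\
P(t)=D^2\phi_{T-t}(x(t))\,\dot x(t),
\end{gather*}
and
\begin{multline*}
\varphi_u(T)=\sum_{n\ge1}\int_0^T\bigg[\frac{(t-T)^{n+1}}{(n+1)!}\,\frac{d(Z^n)}{dt}\,Q\\
+\frac{(t-T)^n}{n!}\,Z^{n-1}P\bigg]dt.
\end{multline*}

\begin{theorem}\label{thm:implicit}
Let $T>0$ and $x^0,x^1\in\R^d$, assume \eqref{eq:spectral}, and set $\cA=D\phi_T(x^0)^{-1}(\idty-e^{-TU})^{-1}U$. Then $x(T)=x^1$ if and only if $[\idty-\cA\varphi_u(T)]Bu=\cA\delta$.
\end{theorem}

\subsubsection{Backward synthesis}
The input of \cite[Theorem~III.17]{TCC} is the forward input of the time-reversed system.

\begin{corollary}
Put $V=DN(\phi_{-T}(x^1))$ and $\delta'=\phi_{-T}(x^1)-x^0$. Assume $\Lambda T\le1/2$, and \eqref{eq:spectral} with $V$ in place of $U$. If $Bu=[\idty-e^{-TV}]^{-1}V\delta'$, then
\[
|x(T)-x^1|\le2\Lambda_1T\,|\delta'|\,\big(2|\delta'|+T|N(x^1)|\big).
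\]
\end{corollary}

\begin{proof}
Let $\dot w=-N(w)-Bu$ and $w(0)=x^1$. For this system and the target $x^0$, the triple $(B,U,\delta)$ becomes $(-B,-V,-\delta')$, so $u$ satisfies \eqref{eq:synthesis}. By \eqref{eq:error}, $|w(T)-x^0|$ is at most half the stated bound. The curve $t\mapsto w(T-t)$ solves the same differential equation as $x$ and ends at $x^1$. Gronwall's inequality gives $|x(T)-x^1|\le e^{\Lambda T}|x^0-w(T)|$, and $e^{\Lambda T}<2$.
\end{proof}

\section{Comments on the results of Section~\ref{s:synthesis}}\label{s:comments}

In the equivalence \eqref{eq:claim}, the symbol $\cO(T^2)$ must denote a particular remainder. Indeed, by Corollary~\ref{cor:exact}, any nonzero change of the exact value of $Bu$ misses the target. This agrees with~\cite{TCC}, where \eqref{eq:claim} is obtained by rearranging the exact equation of Theorem~\ref{thm:implicit}.

The dependence of the constants on $|Bu|$ is also present in~\cite{TCC}. The proof of \cite[Proposition~III.8]{TCC} begins by treating a quantity of size $t|Bu|$ as $\cO(t)$, which requires bounded inputs. The matching condition $\delta=\cO(T)$ appears later, in a remark on reachable sets \cite[Remark~III.22]{TCC}, but not in the statement of the theorem. It fails for fixed $x^1\ne x^0$. In that case \eqref{eq:error} gives an error $\cO(T)$, whose leading coefficient can be computed.

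\begin{proposition}\label{pro:fixed}
Fix $x^0,x^1,w\in\R^d$, and put $h=x^1-x^0$ and
\[
E=\int_0^1\big[N(x^0+sh)-N(x^0)-sDN(x^0)h\big]\,ds.
\]
As $T\to0$, the vector $v=G^{-1}\delta+w$ gives
\[
x_v(T)=x^1+T(E+w)+\cO(T^2).
\]
\end{proposition}

\begin{proof}
We have $G/T=\idty+\frac T2DN(x^0)+\cO(T^2)$ and $\delta=h-TN(x^0)+\cO(T^2)$. Therefore
\begin{equation}\label{eq:Tv}
Tv=h+T\big[w-N(x^0)-\tfrac12DN(x^0)h\big]+\cO(T^2).
\end{equation}
By \eqref{eq:gronwall}, $x_v$ is bounded on $[0,T]$, uniformly for small $T$. The integral equation
\[
x_v(sT)=x^0+sTv+T\int_0^sN(x_v(\theta T))\,d\theta
\]
then shows that $x_v(sT)=x^0+sh+\cO(T)$, uniformly in $s\in[0,1]$. Substitute this into the integral, take $s=1$, and use \eqref{eq:Tv}.
\end{proof}

Take $w=0$. For fixed endpoints, along any sequence $T\to0$ on which \eqref{eq:synthesis} is solvable, the endpoint error is $\cO(T^2)$ \emph{if and only if} $E=0$. Taking $w=-E$ shows that the corrected input $Bu=G^{-1}\delta-E$ has error $\cO(T^2)$ for every fixed pair of endpoints, provided this equation is solvable. It is always solvable when $B$ is invertible.

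\section{Examples}\label{s:example}

Let $d=k=1$, $B=W=1$, and $\alpha_1=3/2$, and take the shifted softplus activation
\[
f(s)=\log\frac{1+e^s}{2}=\frac s2+g(s),\qquad g(s)=\log\cosh\frac s2.
\]
Here $f(0)=0$, $\|f'\|_\infty=1$, and $f''$ is bounded, so all the standing assumptions of~\cite{TCC} hold, with $\Lambda=5/2$. The drift is $N(x)=-x+g(x)$. For $x^0=0$ we get $\phi_t(x^0)=0$, $U=-1$, $G=1-e^{-T}$, and $\delta=x^1$. Condition \eqref{eq:spectral} holds for every $T$. Let $T\le1/5$ and $0<\delta\le1$.

The function $g$ is nonnegative on $\R$ and increasing on $[0,\infty)$, with $g(0)=g'(0)=0$. On $[0,1]$ we have $g''(s)=1/(2+2\cosh s)\ge1/6$, so $g(s)\ge s^2/12$ there. For $0\le Gv\le1$ and $t\in[0,T]$, the concavity of $1-e^{-t}$ gives
\[
x_v(t)=(1-e^{-t})v+\int_0^te^{s-t}g(x_v(s))\,ds\ge\frac tT\,Gv.
\]
Consequently,
\begin{equation}\label{eq:lower}
R(v)=\int_0^Te^{t-T}g(x_v(t))\,dt\ge\frac{e^{-T}}{36}\,T\,(Gv)^2.
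\end{equation}

\emph{The endpoint error.} Taking $v=\delta/G$ in \eqref{eq:lower} yields
\[
\tilde x(T)-x^1\ge\frac{e^{-T}}{36}\,T\delta^2.
\]
Together with \eqref{eq:error}, this shows that the error is $\cO(T^2)$ exactly when $\delta=\cO(\sqrt T)$. For the fixed target $x^1=1$, it is of exact order $T$. Since $x^0$ is an equilibrium, the same lower bound holds in Corollary~\ref{cor:step} with $\tau$ in place of $T$.

\emph{The remainder in the input.} The endpoint $x_v(T)$ is continuous in $v$, vanishes at $v=0$, and exceeds $x^1$ at $v=\delta/G$. So the exact input of Corollary~\ref{cor:exact} satisfies $0<v_*<\delta/G$. By \eqref{eq:gronwall}, $v_*\ge\delta/(2T)$. Using \eqref{eq:lower} and $G\ge Te^{-T}$, we obtain
\[
|v_*-G^{-1}\delta|=\frac{R(v_*)}{G}\ge\frac{e^{-2T}}{36}\,T^2v_*^2\ge\frac{e^{-2T}}{144}\,\delta^2.
\]
Thus the exact input satisfies \eqref{eq:claim} only if it stays bounded. For $x^1=1$, the remainder does not even tend to zero.

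The failure for fixed targets also occurs with sigmoidal activations. For $N(x)=-2x+\tanh x$, $x^0=0$, and $x^1=1$, Proposition~\ref{pro:fixed} applies with $E=\int_0^1(\tanh s-s)\,ds<0$.

\section{Concluding remarks and perspectives}\label{s:conclusion}

The constant-input synthesis of~\cite{TCC} is the linear synthesis for the frozen Jacobian $U$, and its accuracy is governed by the single estimate \eqref{eq:R}. For $\Lambda T\le1/2$, the endpoint error is at most a constant times $T|\delta|^2+T^2|\delta|$, so the distance from the target to the uncontrolled final state matters as well as the horizon.

Our bounds use only the size of $DN$ and ignore the dissipation supplied by the decay rates. It would be useful to know how much they can be improved for contracting networks over long horizons.

\appendices

\section{Proof of Theorem~\ref{thm:implicit}}

The argument is that of~\cite{TCC}, with its repeated integrations by parts collected into one use of the product rule. We use the standard fact that the flow of a $C^2$ vector field is $C^2$ jointly in time and state \cite[Chapter~15]{HS}.

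\begin{proof}
Differentiating $\phi_s(\phi_t(a))=\phi_{s+t}(a)$ at $t=0$ gives $D\phi_s(a)N(a)=N(\phi_s(a))$. Hence $\frac{d}{dt}\phi_{T-t}(x(t))=Q(t)Bu$, and
\begin{equation}\label{eq:AG}
x(T)-\phi_T(x^0)=\int_0^TQ(t)\,dt\;Bu.
\end{equation}
This is the Alekseev--Gr\"obner formula \cite[Section~I.14]{HNW}. The chain rule and the variational equation $\partial_sD\phi_s=DN(\phi_s)D\phi_s$ give $\dot Q=-ZQ+P$. Set
\begin{align*}
F(t)&=\sum_{n\ge0}\frac{(t-T)^{n+1}}{(n+1)!}\,Z^n,\\
H(t)&=\sum_{n\ge1}\frac{(t-T)^{n+1}}{(n+1)!}\,\frac{d(Z^n)}{dt}.
\end{align*}
The matrix $Z$ is $C^1$ on $[0,T]$, with $\|Z^n\|\le\Lambda^n$ and $\|d(Z^n)/dt\|\le n\Lambda^{n-1}\max\|\dot Z\|$. So both series converge uniformly, and $F$ may be differentiated term by term. This gives $\dot F=\idty+FZ+H$, and therefore
\[
\frac{d}{dt}(FQ)=Q+HQ+FP.
\]
The integral of $HQ+FP$ over $[0,T]$ is $\varphi_u(T)$. Also $F(T)=0$ and $Z(0)=U$, and $U$ is invertible by \eqref{eq:spectral} with $\ell=0$. Thus
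\[
-F(0)Q(0)=U^{-1}(\idty-e^{-TU})D\phi_T(x^0)=\cA^{-1}.
\]
Integration yields $\int_0^TQ\,dt=\cA^{-1}-\varphi_u(T)$. By \eqref{eq:AG},
\[
\cA\big(x(T)-\phi_T(x^0)\big)=[\idty-\cA\varphi_u(T)]Bu.
\]
Since $\cA$ is invertible, the left side equals $\cA\delta$ exactly when $x(T)=x^1$.
\end{proof}

\end{document}
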